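\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Lap}{\mathcal{L}}

\title{When to arrive at a large queue with earliness, tardiness and waiting costs: an explicit solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Poisson number of customers, with mean $\lambda$, choose their arrival times at a single server and pay linear costs for earliness, tardiness and waiting. For exponential service, Sherzer and Kerner characterized the unique symmetric equilibrium by an infinite system of equations, to be solved numerically. We solve the game explicitly for large $\lambda$, for every service distribution with finite variance. The equilibrium cost is of order $\lambda$, and we determine it up to an additive error that tends to zero. It is a multiple of a tail average of the total work, plus a constant given in closed form. For non-arithmetic service with a finite third moment, we give both endpoints of the arrival interval by three-term formulas, again with vanishing error. We also find the shape of the arrival density and show that its distance from the fluid equilibrium is of exact order $\lambda^{-1/2}$. For every $\lambda$, arrivals begin earlier than in the fluid model, as Sherzer and Kerner observed numerically. Finally, we compute the first correction to the price of anarchy.
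\end{abstract}

\section{Introduction}

When many people want to use one facility at the same moment, each of them must weigh a long queue against the inconvenience of coming early or being served late. Sherzer and Kerner~\cite{SK} modelled this choice as a game among a Poisson number of customers, with mean $\lambda$, at an exponential server. Earliness, tardiness and waiting cost $\beta_1$, $\beta_2$ and $\alpha$ per unit of time. Their main result~\cite[Theorem~1]{SK} is that the symmetric Nash equilibrium is unique and has a density $f$ on an interval $(-T_{e_1},T_{e_2})$. Every customer then has expected cost $\beta_1T_{e_1}$. The description is implicit: $T_{e_1}$, $T_{e_2}$ and $f$ solve infinitely many differential equations with two free boundaries.

In this paper we make the description explicit, and we do so for general service times. To give an example, suppose that service is exponential with mean one and that $\alpha=\beta_1=\beta_2$. We prove that, as $\lambda\to\infty$,
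\begin{equation}\label{eq:example}
T_{e_1}=\frac\lambda2+\sqrt{\frac\lambda\pi}+\log2+o(1),\qquad
T_{e_2}=\frac\lambda2-\sqrt{\frac\lambda\pi}+\log 2+\frac12+o(1).
\end{equation}
Thus an interval that is about $\lambda$ service times long is located to within a vanishing fraction of one service time. Our main result, Theorem~\ref{thm:main}, gives such formulas for all cost parameters. It also gives the shape of $f$, and bounds on the equilibrium cost that hold for every $\lambda$ and whose difference does not depend on $\lambda$. To our knowledge, only the term of order $\lambda$ had been identified before in a stochastic queueing game of this family, and that was in the model without earliness~\cite{JS}.

Each term has a meaning. The term of order $\lambda$ is the fluid solution. The term of order $\sqrt\lambda$ is the premium that the last customers pay because the total work is uncertain. The constant collects the skewness of the total work, the idle time of the server at the start of the rush, and, for $T_{e_2}$, a Pollaczek--Khinchine delay at its end.

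Section~\ref{sec:lit} explains the questions that we answer and reviews earlier work. Section~\ref{sec:model} defines the models. Section~\ref{sec:all} constructs the equilibrium for every $\lambda$. Section~\ref{sec:large} states and proves the main result and compares the stochastic and fluid models. Section~\ref{sec:concl} concludes.

\section{Motivation and literature review}\label{sec:lit}

\subsection{Motivation}

Arrival games are usually studied twice. The stochastic model is solved numerically, and a fluid model is solved by formulas. The fluid model does not see the variability of service, so it cannot tell an operator what would be gained by reducing it. Nor does it indicate how large the population must be for its predictions to be accurate.

In the model with earliness, the link between the two was left open in~\cite[Section~6]{SK}. It is also reported there that $T_{e_1}$ exceeded its fluid value in all the numerical examples. We prove both the convergence and this inequality, and we compute the difference. The difference is not negligible: in~\eqref{eq:example} with $\lambda=100$, the two correction terms add almost 13\% to the fluid cost.

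\subsection{Literature review}

Queues with strategic arrival times originate with Glazer and Hassin~\cite{GH}; see Haviv and Ravner~\cite{HR} for a survey. Jain, Juneja and Shimkin~\cite{JJS} solved a fluid game with waiting and tardiness costs, and Haviv~\cite{Haviv} treated a Poisson population. Sherzer and Kerner~\cite{SK} added the earliness cost. We study their model without opening and closing times.

The closest asymptotic result is due to Juneja and Shimkin~\cite{JS}. For exponential service, a fixed opening time and no earliness cost, they proved that the equilibrium is unique and converges to the fluid one. They also showed that the price of anarchy exceeds 2 and tends to 2. Our results go two orders beyond the fluid term, in a model where the start of service is itself part of the solution.

Breinbjerg~\cite{Br} proved existence and uniqueness for general service times in the game without earliness. Our Theorem~\ref{thm:exist} is a preliminary result of that kind, and its uniqueness part uses the coupling argument of~\cite{SK}. Ravner and Sakuma~\cite{RS} found numerically, in a related game, that equilibrium waiting grows with the variability of service. Van Leeuwen and van de Ven~\cite{LV} studied the error of the fluid approximation in a stochastic version of Vickrey's bottleneck~\cite{V}, and proposed a closed-form estimate of its equilibrium.

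Two other lines of work are related to our method. The first concerns fluid models with a random volume or capacity~\cite{APL,Fo,JRS}. Quantiles and tail averages of the demand, like those below, arise in such models. The second is the work of Honnappa, Jain and Ward~\cite{HJW} on diffusion limits for a queue with a prescribed arrival distribution. In our problem the arrival distribution responds to the fluctuations of the queue, and controlling this feedback is the main difficulty.

\section{The models}\label{sec:model}

\subsection{The stochastic model}

One server, always available, serves customers in order of arrival and breaks ties at random. Service times are independent copies of a random variable $X>0$. We take the mean service time as the unit of time, so $\E X=1$, and we write $m_j=\E X^j$. For a service rate $\mu$, all times below should be divided by $\mu$. In formulas, $X$ is independent of the other random variables. A customer who arrives at time $t$ and enters service at time $s$ pays
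\[
\beta_1t^-+\alpha(s-t)+\beta_2s^+,
\]
where $\alpha,\beta_1,\beta_2>0$ and $x^\pm=\max(\pm x,0)$. Put
\[
\rho=\frac{\alpha}{\alpha+\beta_2}<1,\qquad \gamma=\frac{\alpha+\beta_1}{\alpha}>1 .
\]

The number of customers is Poisson with mean $\lambda$. If all of them use the arrival distribution $F$, a tagged customer sees the others arrive as a Poisson process with mean measure $\Lambda=\lambda F$. Let $C(t)$ be his expected cost if he arrives at time $t$. We call $F$ a \emph{symmetric equilibrium} if it is concentrated on the minimizers of $C$. When $F$ has a density $f$, we call $r=\lambda f$ the arrival rate.

Let $A(s,t]$ be the work that arrives in $(s,t]$. We write $A(t)=A(-\infty,t]$ and $\Lambda(t)=\Lambda(-\infty,t]$. The total work $S=A(\infty)$ is compound Poisson, and its law does not depend on $F$. Let $W(t)$ be the workload and let $D(t)=t+W(t)$. Define
\[
w(t)=\E W(t),\qquad p(t)=\Prob(W(t)=0),\qquad h(t)=\E\big[(D(t)+X)^+-D(t)^+\big].
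\]
Note that $0\le h\le1$, and that $h(t)=1$ for $t\ge0$.

\begin{lem}\label{lem:dyn}
Suppose that $\Lambda$ has no atoms and $\Lambda(t)<\infty$ for all $t$. Then $p$, $h$ and $C$ are continuous, and
\begin{equation}\label{eq:dC}
dC(t)=(\alpha+\beta_2h(t))\,\Lambda(dt)-n(t)\,dt,\qquad
n(t)=\begin{cases}\alpha+\beta_1-\alpha p(t),&t<0,\\ \alpha-(\alpha+\beta_2)p(t),&t\ge0.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
A busy period ends at an arrival time plus a sum of service times. Arrival times have no atoms and are independent of service times. Hence, almost surely, a given $t$ is neither an arrival time nor the end of a busy period. This gives the continuity of $p$ and $h$.

The process $D$ jumps by a service time at each arrival. Between arrivals it is constant while the server is busy, and it equals $t$ while the server is idle. So for a Lipschitz function $H$,
\begin{equation}\label{eq:H}
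d\,\E H(D(t))=\E\big[H(D(t)+X)-H(D(t))\big]\Lambda(dt)+H'(t)p(t)\,dt .
\end{equation}
Apply this to $C(t)=\beta_1t^--\alpha t+\E[\alpha D(t)+\beta_2D(t)^+]$.
\end{proof}

\subsection{The fluid model}

Here a deterministic volume $\lambda$ is served at rate one, with the same costs. Put $\bar a=\beta_2\lambda/(\beta_1+\beta_2)$. By~\cite[Theorem~2]{SK}, the equilibrium density $\bar f$ is given by
\begin{equation}\label{eq:fluid}
\lambda\bar f(t)=\begin{cases}
\gamma,&-\bar a<t<-\beta_1\bar a/(\alpha+\beta_1),\\
(\alpha+\beta_1)/(\alpha+\beta_2),&-\beta_1\bar a/(\alpha+\beta_1)<t<0,\\
\rho,&0<t<\beta_1\bar a/\beta_2,
\end{cases}
\end{equation}
and it vanishes elsewhere. We use this only for comparison.

\section{The case of an arbitrary population size}\label{sec:all}

By~\eqref{eq:dC}, the natural candidate for an equilibrium that starts at time $-a$ is a solution of
\begin{equation}\label{eq:r}
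r(t)=0\quad(t<-a),\qquad r(t)=\frac{n(t)^+}{\alpha+\beta_2h(t)}\quad(t\ge-a),
\end{equation}
where $n$ and $h$ are computed from the rate $r$. For $t\ge0$ this reads $r(t)=(\rho-p(t))^+$. Let
\[
b=\inf\{t\ge0:p(t)\ge\rho\}.
\]
From now on, $K$ denotes a positive constant that depends only on the cost parameters and the law of $X$. It may change from line to line.

\begin{lem}\label{lem:ra}
For each $a>0$, Eq.~\eqref{eq:r} has a unique solution $r_a$. It is at most $\gamma$, is positive on $[-a,b)$, and vanishes after $b$, where $b\le\beta_1a/\beta_2$. The resulting cost equals $\beta_1a$ on $[-a,b]$ and is at least $\beta_1a$ elsewhere. As $a$ varies, $\int r_a$ takes every positive value.
\end{lem}

\begin{proof}
The right side of~\eqref{eq:r} lies in $[0,\gamma]$. Two Poisson inputs with rates $r$ and $\tilde r$ can be coupled to agree up to time $t$, except with probability at most $\int_{-\infty}^t|r-\tilde r|$. So the two right sides differ at time $t$ by at most $K\int_{-\infty}^t|r-\tilde r|$. Picard iteration gives a unique solution. Gronwall's inequality shows that $a\mapsto r_a$ is continuous in $L^1$ on bounded intervals.

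On $[-a,b)$ we have $n>0$. So $r_a>0$ there, and $C=C(-a)=\beta_1a$ by~\eqref{eq:dC}. Since $C(t)\ge\beta_2t$, it follows that $b\le\beta_1a/\beta_2$. For $t>b$ we have $p(t)\ge p(b)e^{-\Lambda(b,t]}$ and $p(b)\ge\rho$. Therefore
\begin{equation}\label{eq:stop}
r_a(t)\le(\rho-p(t))^+\le\rho\,\Lambda(b,t].
\end{equation}
By Gronwall's inequality, $r_a=0$ after $b$. Hence $p\ge\rho$ and $n\le0$ there, and $C$ is nondecreasing there. For $t<-a$ the cost is $\beta_1|t|>\beta_1a$.

Finally, $\int r_a$ is continuous in $a$, and it lies between $\beta_1a/(\alpha+\beta_2)$ and $\gamma(1+\beta_1/\beta_2)a$.
\end{proof}

\begin{thm}\label{thm:exist}
For every $\lambda>0$ there is exactly one symmetric equilibrium. Its rate is $r_a$ for some $a>0$. Its support is $[-T_{e_1},T_{e_2}]$ with $T_{e_1}=a$ and $T_{e_2}=b\ge0$, and its cost is $\beta_1T_{e_1}$. Inside the support the density is positive, and it is continuous except at $0$. If $T_{e_2}>0$, then $p(T_{e_2})=\rho$ and $f(T_{e_2})=0$.
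\end{thm}

\begin{proof}
Lemmas~\ref{lem:dyn} and~\ref{lem:ra} give an equilibrium with these properties. It remains to prove uniqueness.

Let $F$ be an equilibrium. If $t$ were an atom, a customer arriving at $t$ would be placed behind a simultaneous arrival with positive probability. Then $C(t)>C(t-)$, which is impossible. So $C$ is continuous and is minimal on the whole support. The support is bounded, because $C(t)\ge\beta_1t^-+\beta_2t^+$. Let $-a$ be its left endpoint. If $a\le0$, then $C(0)=0$ and $0$ is the only minimizer, so it is an atom. Hence $a>0$ and $\min C=\beta_1a$.

Put $G(t)=\int_{-a}^t(\alpha+\beta_2h)\,d\Lambda$. The function $G(t)-\int_{-a}^tn=C(t)-\beta_1a$ is nonnegative, and $G$ increases only where it vanishes. By Skorokhod's reflection lemma,
\[
G(t)=\max_{-a\le s\le t}\int_{-a}^sn(u)\,du .
\]
So $\Lambda$ has a density $r\le n^+/(\alpha+\beta_2h)$, with equality before $b$. After $b$, the argument from~\eqref{eq:stop} applies to $r$ and gives $r=n^+=0$. Thus $r=r_a$.

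Suppose that $r_a$ and $r_{\tilde a}$ both have mass $\lambda$, with $\tilde a>a$. We mark the quantities of the second system by a tilde. Let $t_0$ be the first time after $-a$ at which $\Lambda(t_0)=\tilde\Lambda(t_0)$. For $-a\le s<t_0$ we have $\Lambda(s)<\tilde\Lambda(s)\le\Lambda(t_0)$, so $t_0$ is in the support of $\Lambda$. Generate both inputs from one unit-rate Poisson process, using the inverses of $\Lambda$ and $\tilde\Lambda$. By time $t_0$ the same customers have arrived in both systems, in the same order, and no later in the second. If their ordered arrival times are $t_i$, then $D(t_0)$ is the maximum of $t_0$ and the numbers $t_i+\sum_{j\ge i}X_j$. Hence $\tilde D(t_0)\le D(t_0)$. This gives $\beta_1\tilde a\le\tilde C(t_0)\le C(t_0)=\beta_1a$, a contradiction.
\end{proof}

\begin{remark}
Theorem~1 of~\cite{SK} asserts that $T_{e_2}>0$ and $p(T_{e_2})=\rho$ for all parameter values. This needs a qualification. If $\lambda<\log(1/\rho)$, then $p(0)\ge e^{-\lambda}>\rho$, and nobody arrives after time zero. We shall see that the assertion holds for large $\lambda$.
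\end{remark}

\section{The case of a large population}\label{sec:large}

We assume from here on that $m_2<\infty$. The cost parameters and the law of $X$ are fixed. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\Psi(y)=\int_y^\infty(1-\Phi)=\phi(y)-y(1-\Phi(y))$. Put
\[
\sigma=\sqrt{m_2\lambda},\quad z=\Phi^{-1}(\rho),\quad m_*=\frac{m_3}{6m_2},\quad
\kappa=\frac{\rho\, m_2}{2(1-\rho)},\quad
\delta=\frac{\beta_1^2}{2m_2\gamma(\alpha+\beta_2)^2}.
\]
The function $\psi(s)=1-\E e^{-sX}$ is bounded and strictly concave on $[0,\infty)$, with $\psi'(0)=1$. So there is a unique $\theta>0$ with $\theta=\gamma\psi(\theta)$. Put
\[
\iota=\frac\gamma\theta\log\frac{\alpha+\beta_1}{\beta_1}.
\]
For an integrable random variable $U$, let
\[
N_U(x)=x+\frac{\E(U-x)^+}{1-\rho},\qquad \CVaR(U)=\min_xN_U(x).
\]
This is the conditional value-at-risk~\cite{RU}, the mean of the upper $(1-\rho)$-tail of $U$. The minimizers are the $\rho$-quantiles of $U$, and $\CVaR(U)\ge\E U$. Finally, $X$ is \emph{non-arithmetic} if it is not concentrated on the multiples of a single number.

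\begin{thm}\label{thm:main}
The equilibrium has the following properties.
\begin{enumerate}
\item[(i)] For every $\lambda>0$,
\[
\CVaR(S)<\frac{\beta_1+\beta_2}{\beta_2}\,T_{e_1}\le\CVaR(S)+\frac{\kappa+1/\delta}{1-\rho}.
\]
\item[(ii)] As $\lambda\to\infty$, we have $T_{e_1}+T_{e_2}=\lambda+z\sigma+o(\sigma)$ and
\[
T_{e_1}=\frac{\beta_2}{\beta_1+\beta_2}\big(\CVaR(S)+\iota\big)+o(1).
\]
If $m_3<\infty$, the two errors are $O(1)$ and $O(\lambda^{-1/2})$, respectively.
\item[(iii)] If $m_3<\infty$ and $X$ is non-arithmetic, then
\begin{align*}
T_{e_1}&=\frac{\beta_2}{\beta_1+\beta_2}\Big(\lambda+\frac{\phi(z)}{1-\rho}(\sigma+m_*z)+\iota\Big)+o(1),\\
T_{e_1}+T_{e_2}&=\lambda+z\sigma+m_*(z^2-1)+\iota+\kappa+o(1).
\end{align*}
\item[(iv)] Let $\xi(t)$ and $\zeta(t)$ be the unique solutions of
\[
\alpha\xi+\beta_2\Psi(-\xi)=\frac{\beta_1T_{e_1}+(\alpha+\beta_1)t}{\sqrt{m_2T_{e_1}}},\qquad
\Psi(\zeta)=\Psi(z)+(1-\rho)\frac{T_{e_2}-t}{\sigma}.
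\]
As $\lambda\to\infty$, uniformly in $t$,
\begin{align*}
\Big|\lambda f(t)-\frac{\alpha+\beta_1}{\alpha+\beta_2\Phi(\xi(t))}\Big|&\le e^{-\delta(t+T_{e_1})}+o(1),&&-T_{e_1}\le t<0,\\
\lambda f(t)-\frac{\rho-\Phi(\zeta(t))}{1-\Phi(\zeta(t))}&=o(1),&&0\le t\le T_{e_2}.
\end{align*}
\end{enumerate}
\end{thm}

\begin{remark}
For exponential service, which is the setting of~\cite{SK}, we have $\theta=\beta_1/\alpha$ and
\[
\sigma=\sqrt{2\lambda},\qquad m_*=\frac12,\qquad\kappa=\frac{\alpha}{\beta_2},\qquad
\iota=\frac{\alpha+\beta_1}{\beta_1}\log\frac{\alpha+\beta_1}{\beta_1}.
\]
Equal cost parameters give $z=0$, and part (iii) becomes~\eqref{eq:example}.
\end{remark}

The proof needs four lemmas. The first computes the idle time before time zero. The next two show that the arrival rate varies slowly after time zero, and the fourth describes the last arrivals. We write $a=T_{e_1}$, $b=T_{e_2}$ and $L=a+b$. To treat the two moment assumptions together, we let $\varepsilon$ denote any quantity that is $o(1)$ as $\lambda\to\infty$, and is $O(1/\sigma)$ if $m_3<\infty$.

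\subsection{Classical results}

We use the following facts.

\smallskip\noindent\textbf{(F1)} \emph{The stationary $M/G/1$ queue}~\cite[Chapter~VIII]{As}. Let $A_x(v)$ be the work brought in $[0,v]$ by a Poisson stream of constant rate $x<1$. Then $\sup_{v\ge0}(A_x(v)-v)$ equals zero with probability $1-x$ and has mean $xm_2/(2(1-x))$. Its second moment is finite if $m_3<\infty$.

\smallskip\noindent\textbf{(F2)} \emph{Normal approximation}~\cite[Chapter~V]{Pe}, \cite[Section~XVI.4]{Fe}. Let $S_\ell$ be the sum of a Poisson number, with mean $\ell$, of service times. We call it a Poisson sum with parameter $\ell$. Let $G_\ell(y)=\Prob(S_\ell\le\ell+y\sqrt{m_2\ell})$. As $\ell\to\infty$, $G_\ell\to\Phi$ uniformly, and also in $L^1$ by Chebyshev's inequality. If $m_3<\infty$, then
\begin{equation}\label{eq:BE}
|G_\ell(y)-\Phi(y)|\le K\ell^{-1/2}(1+|y|)^{-3},\qquad \ell\ge1.
\end{equation}
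If, in addition, $X$ is non-arithmetic, then uniformly in $y$,
\begin{equation}\label{eq:Edge}
G_\ell(y)=\Phi(y)+\frac{m_*(1-y^2)\phi(y)}{\sqrt{m_2\ell}}+o(\ell^{-1/2}).
\end{equation}
These are the results for sums of i.i.d.\ variables. For~\eqref{eq:BE}, split $S_\ell$ into $\lceil\ell\rceil$ i.i.d.\ terms. For~\eqref{eq:Edge}, use the integer case and add the independent remainder $S_{\ell-\lfloor\ell\rfloor}$; by Taylor's formula, the additional error is $O(1/\ell)$.

\smallskip\noindent\textbf{(F3)} \emph{Poisson calculus}~\cite[Chapters~4 and~19]{LP}. If $\Pi$ is a Poisson process with mean measure $\nu$ and $H\ge0$, Mecke's formula states that $\E\sum_{y\in\Pi}H(y,\Pi)=\int\E H(y,\Pi\cup\{y\})\,\nu(dy)$. If the mean measure is $(1-\tau)\nu_0+\tau\nu_1$, with $\nu_0$ and $\nu_1$ finite, and $H$ is bounded, then
\[
\frac{d}{d\tau}\E H(\Pi)=\int\E\big[H(\Pi\cup\{y\})-H(\Pi)\big](\nu_1-\nu_0)(dy).
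\]

We also need a concentration bound. Let $R$ be a Poisson sum with parameter at least $\lambda/K$, and let $\mathcal I$ be a random interval that is independent of $R$. Then
\begin{equation}\label{eq:anti}
\Prob(R\in\mathcal I)\le K(1+\E|\mathcal I|)/\sigma .
\end{equation}
To see this, condition on $\mathcal I$, on the summands smaller than $1$, and on an infinite sequence that supplies the summands of size at least $1$. At most $1+|\mathcal I|$ values of the number of large summands put $R$ in $\mathcal I$. That number is Poisson with mean at least $\Prob(X\ge1)\lambda/K$, so each value has probability at most $K/\sigma$.

\subsection{Idleness before time zero}

Let $I(t)$ be the idle time in $[-a,t]$, so that
\begin{equation}\label{eq:balance}
W(t)=A(t)+I(t)-(t+a).
\end{equation}
Write $I=I(0)$ and $J=\E I=\int_{-a}^0p$.

\begin{lem}\label{lem:idle}
For every $\lambda>0$,
\begin{enumerate}
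\item[(a)] $p(t)\le\exp(-w(t)^2/(2\sigma^2))$ for all $t$;
\item[(b)] $p(t)\le e^{-\delta(t+a)}$ on $[-a,0]$, and hence $J\le1/\delta$;
\item[(c)] $|J-\iota|\le K/a$.
\end{enumerate}
\end{lem}

\begin{proof}
For $s>0$ let $\Lap_s(t)=\E e^{-sW(t)}$. The workload jumps at rate $r$ and decreases at unit speed while it is positive. This gives Tak\'acs's equations
\[
w'=r-1+p,\qquad \Lap_s'=(s-r\psi(s))\Lap_s-sp .
\]
Therefore $(\log\Lap_s+sw)'=r(s-\psi(s))+sp(1-1/\Lap_s)\le rm_2s^2/2$. Integrating from $-a$, we get
\begin{equation}\label{eq:lap}
p(t)\le\Lap_s(t)\le\exp\big(-sw(t)+m_2\Lambda(t)s^2/2\big).
\end{equation}
Taking $s=w(t)/\sigma^2$ proves (a).

Now let $t\in[-a,0]$, $u=t+a$ and $c_0=\beta_1/(\alpha+\beta_2)$. We have $\beta_1a=C(t)\le-\beta_1t+(\alpha+\beta_2)w(t)$, so $w(t)\ge c_0u$. Also $w(t)\le\Lambda(t)\le\gamma u$. By~\eqref{eq:lap}, $\Lap_s(t)\le e^{-sc_0u/2}$ whenever $s\le c_0/(m_2\gamma)$. The largest such $s$ gives (b). Since $\Lap_s$ decreases in $s$, we also get $\Lap_\theta(t)\le e^{-u/K}$.

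For $t<0$, Markov's inequality gives
\[
h(t)\le\E[X;\,W(t)+X>|t|]\le(\gamma u+m_2)/|t| .
\]
Using this when $u\le a/2$, and $h\le1$ otherwise, we get $h(t)\le K(1+u)/a$.

On $(-a,0)$, Eq.~\eqref{eq:r} says that $\gamma-r=p+\beta_2rh/\alpha$. Substitute this and $\psi(\theta)=\theta/\gamma$ in the equation for $\Lap_\theta$. The result is
\[
\frac\gamma\theta\,\frac{d}{dt}\log(\gamma-\Lap_\theta)=p-\frac{\beta_2}{\alpha}\,\frac{rh\Lap_\theta}{\gamma-\Lap_\theta}.
\]
Since $\Lap_\theta(-a)=1$, integration gives
\[
J=\frac\gamma\theta\log\frac{\gamma-\Lap_\theta(0)}{\gamma-1}+\frac{\beta_2}{\alpha}\int_{-a}^0\frac{rh\Lap_\theta}{\gamma-\Lap_\theta}\,dt .
\]
The first term is within $Ke^{-a/K}$ of $\iota$. The second is at most $(K/a)\int_0^\infty(1+u)e^{-u/K}du$.
\end{proof}

For $t\ge0$ we have $W(t)=\max\{Y(t),V(t)\}$, where
\begin{align*}
Y(t)&=W(0)+A(0,t]-t=A(t)+I-a-t,\\
V(t)&=\sup_{0\le s\le t}\{A(s,t]-(t-s)\}.
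\end{align*}
Put $q(t)=\Prob(Y(t)\le0)$. Since $r\le\rho$ after time zero, (F1) gives $\E V(t)\le\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $U=S+I$ and $a^*=(\beta_1+\beta_2)a/\beta_2$. For $t\ge0$ we have $C(t)=\beta_2t+(\alpha+\beta_2)w(t)$. So the equilibrium condition reads
\[
a^*\le a+t+\frac{w(t)}{1-\rho},
\]
with equality on $[0,b]$. Moreover, $W(b)\ge(U-L)^+$ and $W(t)\le(U-a-t)^++V(t)$. Hence
\begin{equation}\label{eq:sandwich}
N_U(L)\le a^*\le N_U(a+t)+\frac{\E V(t)}{1-\rho},\qquad t\ge0 .
\end{equation}
As $I>0$ almost surely and $S$ is unbounded, $N_U(L)>N_S(L)\ge\CVaR(S)$. This is the lower bound. By~\eqref{eq:balance} at time zero, $U\ge a$. So $N_U$ is minimized at a point $a+t$ with $t\ge0$. The upper bound now follows from $N_U\le N_S+J/(1-\rho)$, $J\le1/\delta$ and $\E V(t)\le\kappa$.
\end{proof}

We record some consequences. Since $\lambda\le\CVaR(S)\le N_S(\lambda)\le\lambda+\sigma/(1-\rho)$, we have $a=\bar a+O(\sigma)$. On $[0,b]$ the cost is constant, so
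\begin{equation}\label{eq:w}
w(t)=(1-\rho)(\beta_1a/\beta_2-t)=w(b)+(1-\rho)(b-t).
\end{equation}
As $p(b)\ge\rho$, Lemma~\ref{lem:idle}(a) gives $w(b)=O(\sigma)$. Thus
\begin{equation}\label{eq:rough}
a=\bar a+O(\sigma),\qquad b=\beta_1\bar a/\beta_2+O(\sigma).
\end{equation}
From now on $\lambda$ is large, so $b>0$ and $r(b)=0$. By~\eqref{eq:w} and Lemma~\ref{lem:idle}(a),
\begin{equation}\label{eq:flat}
0\le\rho-r(t)=p(t)\le e^{-\lambda/K},\qquad0\le t\le b/2 .
\end{equation}
In particular, \eqref{eq:anti} applies to $R=A(0,b/4]$.

\subsection{The arrival rate after time zero}

The equation $r=\rho-p$ is a feedback loop with a delay, and we must show that it does not oscillate. We compare the queue at two nearby times by interpolating between their histories. Let
\[
b/3\le t\le t'\le b,\qquad t'-t\le1,\qquad0\le\tau\le1,
\]
and consider a Poisson process of jobs whose \emph{ages} $u>0$ have intensity
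\[
\nu_\tau(u)=(1-\tau)\,r(t-u)+\tau\,r(t'-u).
\]
Let $Z(v)$ be $v$ minus the work of the jobs of age at most $v$. We write $Z\ge0$ for the event that $Z(v)\ge0$ for all $v\ge0$. Define
\[
\pi_\tau=\Prob(Z\ge0),\qquad Y=-\inf_{v\ge t}Z(v),\qquad q_\tau=\Prob(Y\le0).
\]
Then $\pi_0=p(t)$, $\pi_1=p(t')$ and $q_0=q(t)$. Each job of age less than $t$ simply adds its size to $Y$. By~\eqref{eq:flat}, the jobs with ages in $(t-b/4,t)$ contribute a summand to which~\eqref{eq:anti} applies.

Let $\eta=(1-\rho)/2$ and $M=\sup_{v\ge0}(A_\rho(v)-(1-\eta)v)$. By (F1) and a change of time scale, $\E M<\infty$, and $\E M^2<\infty$ if $m_3<\infty$. Whenever the intensity is at most $\rho$ on $(0,t)$, we can couple so that $Z(v)\ge\eta v-M$ on $[0,t]$. Hence
\begin{equation}\label{eq:dom}
\Prob\Big(\inf_{u\le v\le t}Z(v)<x\Big)\le\Prob(M+x>\eta u).
\end{equation}
Define
\[
k_\tau(u)=\Prob\Big(Z\ge0,\ \inf_{u\le v\le t}Z(v)<X\Big),\qquad\bar k(u)=\Prob(M+X>\eta u).
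\]
Then $k_\tau\le\bar k$ on $(0,t)$, and $\bar k$ is integrable on $(0,\infty)$.

\begin{lem}\label{lem:local}
Let $\lambda\to\infty$ along a sequence, with $t$, $t'$ and $\tau$ depending on $\lambda$. Suppose that $\nu_\tau$ converges to a constant $x$, uniformly on bounded sets. Then
\[
\pi_\tau=(1-x)q_\tau+o(1),\qquad\int_0^tk_\tau(u)\,du\le q_\tau+o(1).
\]
\end{lem}

\begin{proof}
Note that $x\le\rho$. Let $Z^*(v)=v-A_x(v)$ and $k^*(u)=\Prob(Z^*\ge0,\ \inf_{v\ge u}Z^*(v)<X)$. We first show that $\int_0^\infty k^*\le1$. Add an independent stream of jobs with a small rate $s$ on $[0,\ell]$. By (F1) and monotonicity, this lowers $\Prob(Z^*\ge0)$ by at most $s$. The event that exactly one job is added shows that the decrease is at least $se^{-s\ell}\int_0^\ell k^*$. Let $s\to0$ and then $\ell\to\infty$.

Now fix $u<\ell$. Outside an event of probability at most $\bar k(\ell)$, we have $Z\ge X$ on $[\ell,t]$. In that case the events defining $\pi_\tau$ and $k_\tau(u)$ are the intersections of $\{Y\le0\}$ with
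\[
\{Z\ge0\text{ on }[0,\ell]\}\quad\text{and}\quad\Big\{Z\ge0\text{ on }[0,\ell],\ \inf_{u\le v\le\ell}Z(v)<X\Big\},
\]
respectively. Let $Y'$ be $Y$ minus the work of the jobs of age at most $\ell$. It is independent of the two displayed events. By~\eqref{eq:anti}, the events $\{Y\le0\}$ and $\{Y'\le0\}$ differ with probability at most $K(1+\ell)/\sigma$. The law of $Z$ on $[0,\ell]$ converges in total variation to that of $Z^*$, and the same truncation bound $\bar k(\ell)$ holds for $Z^*$. Letting $\lambda\to\infty$ and then $\ell\to\infty$, we obtain
\[
\pi_\tau=(1-x)q_\tau+o(1),\qquad k_\tau(u)=q_\tau k^*(u)+o(1).
\]
Both $k_\tau$ and $k^*$ are bounded by $\bar k$, so dominated convergence completes the proof.
\end{proof}

\begin{lem}\label{lem:slow}
For large $\lambda$ and $0\le s\le s'\le b$, we have $|r(s')-r(s)|\le K(1+s'-s)/\sigma$.
\end{lem}

\begin{proof}
We first bound the derivative of $\pi_\tau$. An added job of age $u$ and size $x$ destroys the event $Z\ge0$ exactly when $\inf_{v\ge u}Z(v)<x$. By (F3),
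\[
\frac{d\pi_\tau}{d\tau}=-\int_0^\infty(\nu_1-\nu_0)(u)\,j(u)\,du,\qquad j(u)=\Prob\Big(Z\ge0,\ \inf_{v\ge u}Z(v)<X\Big).
\]
Write $j=j_1+j_2$, where $j_1(u)=j(\max(u,t))$. Then $0\le j_2\le k_\tau$ on $(0,t)$, and $j_2=0$ after $t$. The function $j_1$ is nonnegative and nonincreasing. By~\eqref{eq:anti}, it is at most $\Prob(-X<Y\le0)\le K/\sigma$. For every $v$,
\[
\Big|\int_0^v(\nu_1-\nu_0)\Big|=\big|\Lambda(t,t']-\Lambda(t-v,t'-v]\big|\le\gamma .
\]
The level sets $\{j_1>y\}$ are intervals that start at $0$. Integrating over $y$ gives $|\int(\nu_1-\nu_0)j_1|\le K/\sigma$. Therefore
\begin{equation}\label{eq:deriv}
\Big|\frac{d\pi_\tau}{d\tau}\Big|\le\frac K\sigma+\sup_{0<u<t}|\nu_1(u)-\nu_0(u)|\int_0^tk_\tau(u)\,du .
\end{equation}

For $0\le y\le b$, let
\[
\Omega(y)=\max\{|r(s')-r(s)|:0\le s\le s'\le y,\ s'-s\le1\}.
\]
This function is continuous, and $\Omega(0)=0$. It suffices to show that $\Omega(b)=O(1/\sigma)$. Suppose instead that $\sigma\Omega(b)\to\infty$ along a sequence. Put $\omega=\min\{\Omega(b),\sigma^{-1/2}\}$, so that $\omega\to0$ and $\sigma\omega\to\infty$. Choose $y$ with $\Omega(y)=\omega$, and choose $t\le t'$ that attain this maximum. By~\eqref{eq:flat}, $t'>b/2$, so $t\ge b/3$.

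Pass to a subsequence along which $r(t)\to x\in[0,\rho]$. Since $\Omega(y)\to0$, every $\nu_\tau$ tends to $x$ uniformly on bounded sets. Also $|\nu_1-\nu_0|\le\omega$ on $(0,t)$. Because $r=\rho-p$, we have $|\pi_1-\pi_0|=\omega$. By the mean value theorem, there is a $\tau$ at which $|d\pi_\tau/d\tau|=\omega$.

By~\eqref{eq:deriv} and the bound $\bar k$, the derivative tends to zero uniformly on $[0,1]$. So for this $\tau$ we have $\pi_\tau=\pi_0+o(1)=\rho-x+o(1)$. The first part of Lemma~\ref{lem:local} now gives
\[
q_\tau\to\frac{\rho-x}{1-x}\le\rho .
\]
The second part and~\eqref{eq:deriv} give $\omega\le K/\sigma+(\rho+o(1))\,\omega$. Since $\rho<1$, this contradicts $\sigma\omega\to\infty$.
\end{proof}

\subsection{The last arrivals}

\begin{lem}\label{lem:last}
\textup{(a)} If $t=b+\varepsilon\sigma$, then $\E V(t)=\varepsilon$ and $\Prob(V(t)>0)=\varepsilon$.

\noindent\textup{(b)} If $m_3<\infty$ and $t=b-u$ for a fixed $u\ge0$, then
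\[
q(t)-p(t)=\rho\int_0^tr(t-v)\,\Prob(X>v)\,dv+o(1/\sigma).
\]
\end{lem}

\begin{proof}
Let $Z$ be built from the jobs that arrived before time $t$. Their ages have intensity $\nu(v)=r(t-v)$, and $V(t)=-\inf_{0\le v\le t}Z(v)$. Since $r=0$ from $b$ onwards, Lemma~\ref{lem:slow} gives
\begin{equation}\label{eq:nu}
\nu(v)\le\min\{\rho,\ K(1+|t-b|+v)/\sigma\},\qquad0<v<t .
\end{equation}
Call a job of age $v\le t$ \emph{relevant} if $Z$ is negative somewhere on $[v,t]$. If $V(t)>0$, the minimum of $Z$ on $[0,t]$ is attained at the age of some job. That job and all younger ones are relevant, and their total work is at least $V(t)$. By Mecke's formula and~\eqref{eq:dom},
\[
\Prob(V(t)>0)+\E V(t)\le\int_0^t\nu(v)\,\E[1+X;\,M+X>\eta v]\,dv .
\]
The expectation is integrable in $v$, because $m_2$ and $\E M$ are finite. So the right side tends to zero, by~\eqref{eq:nu} and dominated convergence. If $m_3<\infty$, the expectation is still integrable after multiplication by $1+v$, and $|t-b|=O(1)$. The right side is then $O(1/\sigma)$. This proves (a).

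For (b), note that $q(t)-p(t)=\Prob(Y(t)\le0,\ V(t)>0)$. Fix $\ell$. A relevant job of age greater than $\ell$ exists with probability at most
\begin{equation}\label{eq:tail}
\int_\ell^t\nu(v)\bar k(v)\,dv\le\frac K\sigma\int_\ell^\infty(1+u+v)\bar k(v)\,dv .
\end{equation}
Two or more jobs have age at most $\ell$ with probability $O(\sigma^{-2})$. Outside these two events, $V(t)>0$ if and only if exactly one job has age at most $\ell$ and its size exceeds its age. Let $Y'$ be $Y(t)$ minus the work of the jobs of age at most $\ell$. Up to the two errors just described, $q(t)-p(t)$ equals
\[
e^{-\int_0^\ell\nu}\int_0^\ell\nu(v)\,\Prob(X>v,\ Y'+X\le0)\,dv .
\]
By~\eqref{eq:anti}, the probability here is $\Prob(X>v)q(t)+O(1/\sigma)$. By (a) and~\eqref{eq:nu}, $q(t)=p(t)+O(1/\sigma)=\rho+O(1/\sigma)$. So the display equals $\rho\int_0^\ell\nu(v)\Prob(X>v)\,dv+O(\sigma^{-2})$. The rest of the integral in (b) is bounded by~\eqref{eq:tail}, since $\Prob(X>v)\le\bar k(v)$. Multiply by $\sigma$, and let $\lambda\to\infty$ and then $\ell\to\infty$.
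\end{proof}

\subsection{The endpoints and the density}

We can now prove the remaining parts of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For every real $x$,
\[
(U-x)^+-(S-x)^+=\int_{-a}^0\mathbf 1\{W(t)=0,\ S+I(t)>x\}\,dt .
\]
When $W(t)=0$, Eq.~\eqref{eq:balance} gives $S+I(t)=S-A(t)+t+a$. The variable $S-A(t)$ is independent of $W(t)$. We obtain an identity of the type used by Bene\v s~\cite{Be}:
\[
\E(U-x)^+-\E(S-x)^+=\int_{-a}^0p(t)\,\Prob\big(S-A(t)+t+a>x\big)\,dt .
\]
By~\eqref{eq:anti} with $R=A(0,b/4]$, the last probability differs from $\Prob(S>x)$ by at most $K(1+t+a)/\sigma$. Lemma~\ref{lem:idle}(b) and (c) now give, uniformly in $x$,
\begin{equation}\label{eq:NU}
N_U(x)=N_S(x)+\iota\,\frac{\Prob(S>x)}{1-\rho}+O(1/\sigma).
\end{equation}

We have $p(b)=\rho$ and $0\le q(b)-p(b)\le\Prob(V(b)>0)$. So Lemma~\ref{lem:last}(a) gives $\Prob(U\le L)=q(b)=\rho+\varepsilon$. By~\eqref{eq:anti} and $J\le1/\delta$, also $\Prob(S\le L)=\rho+\varepsilon$. Let $Q$ be a $\rho$-quantile of $S$. By (F2), $\Prob(S\le Q)=\rho+\varepsilon$, and both $L$ and $Q$ are of the form $\lambda+(z+\varepsilon)\sigma$. This proves the claim about $L$.

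Apply~\eqref{eq:sandwich} with $t=Q-a=b+\varepsilon\sigma$. By~\eqref{eq:NU} and Lemma~\ref{lem:last}(a),
\[
N_S(L)+\iota+\varepsilon\le a^*\le N_S(Q)+\iota+\varepsilon .
\]
Since $N_S(L)\ge N_S(Q)=\CVaR(S)$, the proof is complete.
\end{proof}

The minimum of $y+\Psi(y)/(1-\rho)$ is $\phi(z)/(1-\rho)$, attained at $y=z$. So the $L^1$ convergence in (F2) also gives
\begin{equation}\label{eq:cvar}
\CVaR(S)=\lambda+\Big(\frac{\phi(z)}{1-\rho}+\varepsilon\Big)\sigma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Write $Q=\lambda+y\sigma$, where $y=z+O(1/\sigma)$. We integrate~\eqref{eq:Edge}, using~\eqref{eq:BE} for domination. Since $\int_z^\infty(x^2-1)\phi(x)\,dx=z\phi(z)$, this gives
\[
\E(S-Q)^+=\sigma\Psi(y)+m_*z\phi(z)+o(1).
\]
Also $y+\Psi(y)/(1-\rho)=\phi(z)/(1-\rho)+O(\sigma^{-2})$. Substituting these in $\CVaR(S)=N_S(Q)$ and using (ii), we get the formula for $T_{e_1}$.

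For the second formula put $g=\phi(z)/\sigma$, and recall that $L=\lambda+z\sigma+O(1)$. We claim that for each fixed $u\ge0$,
\begin{equation}\label{eq:q}
q(b-u)=\Prob(S\le L)-g\,(\iota+u+o(1)).
\end{equation}
Let $t=b-u$, so that $q(t)=\Prob(A(t)+I+u\le L)$. By Lemma~\ref{lem:slow}, $\Lambda(t)=\lambda-O(1/\sigma)$. So~\eqref{eq:Edge} gives $\Prob(A(t)\le L)=\Prob(S\le L)+o(g)$. It also gives the following two estimates:
\begin{itemize}
\item A Poisson sum with parameter $\lambda-O(1)$ lies in $(L-x-v,L-x]$ with probability $g(v+o(1))$, uniformly for bounded $x,v\ge0$.
\item A Poisson sum with parameter at least $\lambda/K$ lies in $(x,x+v]$ with probability at most $(Kv+o(1))/\sigma$, uniformly in $x$ and $v\ge0$.
\end{itemize}
Fix $\ell$, and let $I'=I(-a+\ell)\le\ell$. Condition on the input up to time $-a+\ell$, whose work has mean at most $\gamma\ell$. Use the first estimate when this work is below a large constant, and the second otherwise. This yields
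\[
\Prob\big(A(t)\le L<A(t)+I'+u\big)=g\,(\E I'+u+o(1)).
\]
The second estimate, applied to $R=A(0,b/4]$, shows that replacing $I'$ by $I$ changes this probability by at most $(K\E(I-I')+o(1))/\sigma$. By Lemma~\ref{lem:idle}, $\E(I-I')\le e^{-\delta\ell}/\delta$ and $\E I\to\iota$. Letting $\ell\to\infty$ proves~\eqref{eq:q}.

Put $\Delta=(\Prob(S\le L)-\rho)/g-\iota$, which is bounded. Let $\hat r(u)=r(b-u)/g$ for $0\le u\le b$, and $\hat r(u)=0$ for $u>b$. Let $X^e$ have density $\Prob(X>v)$, so that $\E X^e=m_2/2$. Define $e(u)$ by
\begin{equation}\label{eq:renewal}
\hat r(u)=u-\Delta+\rho\,\E\hat r(u+X^e)+e(u),\qquad u\ge0 .
\end{equation}
On $[0,b]$ we have $r=(\rho-q)+(q-p)$. So~\eqref{eq:q} and Lemma~\ref{lem:last}(b) show that $e(u)\to0$ for each $u$. By Lemma~\ref{lem:slow}, $0\le\hat r(u)\le K(1+u)$, and hence $|e(u)|\le K(1+u)$.

Let $\Sigma_i$ be the sum of $i$ independent copies of $X^e$. Iterate~\eqref{eq:renewal} from $u=0$ and use dominated convergence:
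\[
0=\hat r(0)=\sum_{i\ge0}\rho^i\,\E\big[\Sigma_i-\Delta+e(\Sigma_i)\big]=\frac{\kappa-\Delta}{1-\rho}+o(1).
\]
Thus $\Prob(S\le L)=\rho+g(\iota+\kappa+o(1))$. On the other hand, \eqref{eq:Edge} gives
\[
\Prob(S\le L)=\rho+g\big(L-\lambda-z\sigma+m_*(1-z^2)+o(1)\big).
\]
Comparing the two expressions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
It suffices to consider a sequence $\lambda\to\infty$ with arbitrary times $t=t(\lambda)$, and we may pass to subsequences.

First let $0\le t\le b$. If $(b-t)/\sigma\to\infty$, then $\zeta(t)\to-\infty$. Also $p(t)\to0$, by~\eqref{eq:w} and Lemma~\ref{lem:idle}(a). So both $r(t)$ and its claimed approximation tend to $\rho$.

Suppose instead that $(b-t)/\sigma$ converges. Then $\Lambda(t)/\lambda\to1$. Put $x_t=(a+t-\Lambda(t))/\sigma$. Since $\E I=O(1)$ and $0\le w(t)-\E Y(t)^+\le\kappa$, (F2) gives
\[
q(t)=\Phi(x_t)+o(1),\qquad w(t)/\sigma=\Psi(x_t)+o(1).
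\]
The same holds at time $b$, where $x_b\to z$ by (ii). By~\eqref{eq:w}, $\Psi(x_t)=\Psi(\zeta(t))+o(1)$. As $\zeta(t)$ has a finite limit, $x_t=\zeta(t)+o(1)$. We may assume that $r(t)$ converges. By Lemma~\ref{lem:slow}, we can then apply Lemma~\ref{lem:local} with $t'=t$. It gives
\[
\rho-r(t)=p(t)=(1-r(t))\,\Phi(\zeta(t))+o(1).
\]
Since $\Phi(\zeta(t))\le\rho<1$, solving for $r(t)$ gives the claim.

Now let $-a\le t<0$. By~\eqref{eq:r}, $r(t)$ differs from $(\alpha+\beta_1)/(\alpha+\beta_2h(t))$ by at most $p(t)\le e^{-\delta(t+a)}$. So we must show that $h(t)=\Phi(\xi(t))+o(1)$. Write $D=D(t)=A(t)+I(t)-a$ and $\sigma_1=\sqrt{m_2a}$. The condition $C(t)=\beta_1a$ says that
\begin{equation}\label{eq:D}
\alpha\E D+\beta_2\E D^+=\beta_1a+(\alpha+\beta_1)t=\sigma_1\big(\alpha\xi(t)+\beta_2\Psi(-\xi(t))\big).
\end{equation}
Moreover, $\E|D-\E D|\le\sigma+2J=O(\sigma_1)$. We may assume that $\E D/\sigma_1\to x\in[-\infty,\infty]$.

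If $x$ is infinite, then $D/\sigma_1\to x$ in probability, and $\xi(t)\to x$ by~\eqref{eq:D}. If $x$ is finite, then $\Lambda(t)=a+O(\sigma)$. By (F2), $D/\sigma_1$ converges in law to a normal variable with mean $x$ and variance one, and $\E D^+/\sigma_1\to\Psi(-x)$. Again~\eqref{eq:D} gives $\xi(t)\to x$. In every case, $\Prob(D\ge0)\to\Phi(x)$ and $|D|\to\infty$ in probability. Finally,
\[
0\le h(t)-\Prob(D\ge0)\le\E[X;\,-X<D<0]\to0.\qedhere
\]
\end{proof}

\subsection{Comparison with the fluid model}

\begin{cor}\label{cor:fluid}
For every $\lambda>0$ we have $T_{e_1}>\bar a$. Thus arrivals begin earlier, and the equilibrium cost is higher, than in the fluid model. For large $\lambda$,
\[
\frac1{K\sqrt\lambda}\le\int_{-\infty}^\infty|f(t)-\bar f(t)|\,dt\le\frac K{\sqrt\lambda}.
\]
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(i) and $\CVaR(S)\ge\lambda$. By~\eqref{eq:cvar}, $a-\bar a\ge\sigma/K$ for large $\lambda$. On $(-a,-\bar a)$ we have $\bar f=0$ and $r\ge\beta_1/(\alpha+\beta_2)$. This gives the lower bound.

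Let $t_1=-\beta_1a/(\alpha+\beta_1)$. By~\eqref{eq:rough}, the points $-a$, $t_1$, $0$ and $b$ are within $O(\sigma)$ of the breakpoints in~\eqref{eq:fluid}. On the three intervals between these points, Eq.~\eqref{eq:r} gives, in turn,
\[
\gamma-r=p+\frac{\beta_2}{\alpha}rh,\qquad
r-\frac{\alpha+\beta_1}{\alpha+\beta_2}=\frac{\beta_2r(1-h)-\alpha p}{\alpha+\beta_2},\qquad
\rho-r=p .
\]
It suffices to show that each term on the right has integral $O(\sigma)$ over its interval. By~\eqref{eq:balance}, $\int_{-a}^bp=w(b)+L-\lambda=O(\sigma)$. Applying~\eqref{eq:H} to $H(x)=x^+$ and to $H(x)=-x^-$, we get
\[
\int_{-a}^{t_1}rh+\int_{t_1}^0r(1-h)\le\E|D(t_1)| .
\]
For $D=D(t_1)$, Eq.~\eqref{eq:D} reads $\alpha\E D=-\beta_2\E D^+\le0$. So $\E D^+\le\E|D-\E D|=O(\sigma)$, and $\E|D|=(2+\beta_2/\alpha)\E D^+=O(\sigma)$.
\end{proof}

We finish with the price of anarchy (PoA), which equals 2 in the fluid model~\cite{SK}. Consider a planner who knows the number of customers, observes the queue, and may summon each customer at any time. The planner learns nothing about a service time before that service starts. The PoA is the expected total cost in equilibrium, divided by the least expected total cost that this planner can achieve.

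\begin{cor}\label{cor:poa}
As $\lambda\to\infty$,
\[
\mathrm{PoA}=\frac{2\CVaR(S)}{\lambda}+O\Big(\frac1\lambda\Big)=2+\Big(\frac{2\phi(z)}{1-\rho}+o(1)\Big)\sqrt{\frac{m_2}{\lambda}} .
\]
\end{cor}

\begin{proof}
Let $\chi(t)=\beta_1t^-+\beta_2t^+$ and $\bar\beta=\beta_1\beta_2/(\beta_1+\beta_2)$. A customer who enters service at time $s_i$ pays at least $\chi(s_i)$, with equality if he does not wait. His service time $X_i$ is independent of $s_i$ and of the number of customers. Let $B$ be the set of times at which the server is busy. Since $\chi$ is Lipschitz and $\E\sum_iX_i^2=m_2\lambda$,
\[
\E\sum_i\chi(s_i)=\E\sum_iX_i\chi(s_i)=\E\int_B\chi+O(\lambda),
\]
uniformly over the planner's policies. The set $B$ has measure $S$. Among sets of this measure, a sublevel set of $\chi$ minimizes the integral, so $\int_B\chi\ge\bar\beta S^2/2$. The optimal cost is therefore at least $\bar\beta\lambda^2/2-O(\lambda)$.

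Conversely, summon the first customer at time $-\bar a$, and each later one when his predecessor leaves. Then nobody waits and $B=[-\bar a,S-\bar a]$. The function $x\mapsto\int_{-\bar a}^{x-\bar a}\chi$ has a Lipschitz derivative and equals $\bar\beta\lambda^2/2$ at $x=\lambda$. As $S$ has mean $\lambda$ and variance $m_2\lambda$, the optimal cost is $\bar\beta\lambda^2/2+O(\lambda)$.

The total cost in equilibrium is $\lambda\beta_1a$. By Theorem~\ref{thm:main}(i), this equals $\bar\beta\lambda(\CVaR(S)+O(1))$. Divide, and use~\eqref{eq:cvar}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a large population, the implicit equilibrium of~\cite{SK} can be replaced by formulas, and these hold well beyond exponential service. Up to a vanishing error, the cost of a customer is
\[
\frac{\beta_1\beta_2}{\beta_1+\beta_2}\big(\CVaR(S)+\iota\big).
\]
The fluid cost depends neither on the waiting cost $\alpha$ nor on the variability of service. Both enter the true cost at order $\sqrt\lambda$. The fluid density has one drop before time zero and another at the end of the arrival interval. In the stochastic model, each becomes a smooth transition of width $\sqrt\lambda$, whose shape is given in Theorem~\ref{thm:main}(iv).

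Some questions remain. We computed the total idle time at the start of the rush, but not the shape of the density during the first few service times. For arithmetic service times, such as deterministic ones, we determine $T_{e_1}$ up to $o(1)$ but do not identify the bounded term of $T_{e_2}$. Finally, we have not treated binding opening and closing times. There the equilibrium may contain an atom, and it would be useful to have a similar expansion for its size.

\end{document}
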